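# A Linear Martingale Proof of the Convergence of Interacting Metropolis Models

Claude

*Autonomous unpublished manuscript*

**Summary.** Del Moral and Doucet introduced a system of $N$ interacting Metropolis chains which approximates a target law $\pi$, and whose genealogy approximates the law of a Markov path conditioned on its endpoint. We give a short proof of their convergence theorems. As in their work, the Metropolis ratio is bounded above and below, and the long time estimates require a mixing condition. These estimates hold for initial states outside a $\pi$-null set, which is empty when the density relations hold pointwise. The usual telescoping expansion along the nonlinear semigroup is replaced by one moment bound for a linear martingale. Apart from a factor depending only on the order of the moment, the coefficients of $N^{-1/2}$ are at most the square roots of the original ones.

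**Key words:** Interacting particle systems, Metropolis algorithm, genealogical trees, Feynman–Kac formulae, martingales, time-uniform estimates.

**MSC (2020):** 65C05, 65C35, 65C40, 60G42.

## 1 Introduction

The Metropolis algorithm samples a law $\pi$ known up to a constant, at a speed that may depend heavily on $\pi$. Del Moral and Doucet [4] proposed to run $N$ chains together, a rejected proposal being replaced by one selected from the population. They proved two main results. First, the infinite population limit reaches equilibrium at a rate independent of $\pi$. Second, the finite system and its genealogical tree have $\mathbb L_p$ errors of order $N^{-1/2}$, and for the current population this order is uniform in time. The second result rests on a general particle estimate, which [4, Lemma 4] quotes without proof.

This article proves both results from the definition of the algorithm. Let $Z_n$ be the product of the mean weights of the first $n$ generations. A particle average multiplied by $Z_n$ is the final value of a martingale. The difficulty is to divide by $Z_n$, whose fluctuations grow with $n$. Three observations remove it.

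- The increments of the martingale are bounded in $\mathbb L_{2p}$ by multiples of $\|Z_n\|_{2p}$. If we work with $W=Z_n/\|Z_n\|_{2p}$, this norm never has to be estimated.
- The inequality $1\le 2W+(1-W)^2$ removes the weight $W$. Under the mixing condition the cost is of order $n/N$.
- By the Markov property, we may restart the system about $\sqrt N$ steps before the end. The cost is then of order $N^{-1/2}$.

Section 1.1 describes the models and states the results. Section 1.2 compares the proof with earlier ones.

We write $\mathcal P(S)$ and $\mathcal B_b(S)$ for the probability measures and the bounded measurable functions on a measurable space $(S,\mathcal S)$. The supremum norm is $\|f\|$, and $\|X\|_p=\mathbb E(|X|^p)^{1/p}$. For a positive function $h$ we put
$$\rho(h)=\sup h/\inf h .$$
The measure with density $h$ with respect to $\pi$ is $h\pi$, and $(\mu\times K)(\mathrm d(u,v))=\mu(\mathrm du)K(u,\mathrm dv)$.

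For a signed measure $\lambda$ of total mass zero, $\|\lambda\|_{\rm tv}$ is the common mass of its positive and negative parts $\lambda^\pm$. The contraction coefficient $\beta(L)$ of a Markov kernel is the best constant in $\|\lambda L\|_{\rm tv}\le\beta(L)\|\lambda\|_{\rm tv}$.

The only result we import is the following form of Burkholder's inequality, with the constant of Rio [11, Theorem 2.1]. If $p\ge1$ and $D_1,\dots,D_k$ are martingale differences in $\mathbb L_{2p}$, then
$$\Big\|\sum_i D_i\Big\|_{2p}^2\le(2p-1)\sum_i\|D_i\|_{2p}^2. \tag{1}$$

### 1.1 Description of the models and main results

Let $\pi\in\mathcal P(S)$, let $K$ and $L$ be Markov kernels on $S$, and put $E=S^2$. We keep the standing assumption of [4]: the Metropolis ratio is a measurable function $G:E\to(0,\infty)$ with
$$\pi(\mathrm du)\,K(u,\mathrm dv)\,G(u,v)=\pi(\mathrm dv)\,L(v,\mathrm du),\qquad \rho(G)\le g<\infty. \tag{2}$$
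The long time results also use the mixing condition of [4]: for some integer $m\ge1$ and some $l<\infty$,
$$L^m(u,\cdot)\le l\,L^m(v,\cdot)\qquad\text{for all }u,v\in S. \tag{M}$$

The limiting model is the map $\phi$ on $\mathcal P(E)$ given by
$$\phi(\mu)=\frac{\mu Q}{\mu(G)},\qquad Qf(u,v)=G(u,v)\int K(v,\mathrm dw)\,f(v,w).$$
Its iterates are $\phi^n(\mu)(f)=\mu(Q^nf)/\mu(Q^n1)$.

The particle model is a Markov chain $\xi_n=(\xi_n^i)_{i\le N}$ on $E^N$, with $\xi_n^i=(U_n^i,V_n^i)$. Unless otherwise stated, the $\xi_0^i$ are independent with a common law $\mu_0$. Fix $\varepsilon\ge0$ with $\varepsilon G\le1$. Given the past, the particles of generation $n+1$ are produced independently in two steps.

- *Selection.* With probability $\varepsilon G(\xi_n^i)$, particle $i$ takes $j=i$ as its parent. Otherwise it draws its parent $j$ with probability proportional to $G(\xi_n^j)$.
- *Mutation.* It sets $U_{n+1}^i=V_n^j$ and draws $V_{n+1}^i$ from $K(U_{n+1}^i,\cdot)$.

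The ancestral lines are $\zeta_0^i=\xi_0^i$ and $\zeta_{n+1}^i=(\zeta_n^j,\xi_{n+1}^i)$, where $j$ is the parent of $i$. The first coordinates of the pairs in $\zeta_n^i$ form a path $\mathcal U_n^i\in S^{n+1}$. The occupation measures are
$$\mu_n^N=\frac1N\sum_{i=1}^N\delta_{\xi_n^i},\qquad \eta_n^N=\frac1N\sum_{i=1}^N\delta_{\zeta_n^i}.$$

One point is implicit in [4], where relations between Radon–Nikodym derivatives are used at every state. Identity (2) does not constrain $K$ on $\pi$-null sets. For example, take $S=\{0,1\}$, $\pi=L(u,\cdot)=\delta_0$, $K=\mathrm{Id}$ and $G=1$. Then (2) and (M) hold, but particles started at $1$ never move.

We therefore state the long time results on a set $S_0$ with $\pi(S_0)=1$, constructed in Remark 1. **Under the pointwise reading of [4], $S_0=S$.** Otherwise $S_0$ can be chosen independently of the test function if $\mathcal S$ is countably generated, and may depend on it if not.

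**Theorem 1.** *The law $\pi\times K$ is a fixed point of $\phi$. Under (M), for $n\ge0$, $f\in\mathcal B_b(E)$ with $\|f\|\le1$, and $\mu\in\mathcal P(S_0^2)$,*
$$\big|\phi^{m+n+1}(\mu)(f)-(\pi\times K)(f)\big|\le\frac l2\,\beta(L^n).$$
*Hence, when $S_0$ does not depend on $f$, all $\mu_1,\mu_2\in\mathcal P(S_0^2)$ satisfy*
$$\|\phi^{m+n+1}(\mu_1)-\phi^{m+n+1}(\mu_2)\|_{\rm tv}\le\frac l2\,\beta(L^n).$$

Let $\mathbb E_\pi^L$ refer to the chain $(Y_n)$ with initial law $\pi$ and kernel $L$. Its conditional laws are taken in the version given by Lemma 1, which is the one used in [4]. Throughout, $N\ge1$ and $p\ge1$ are arbitrary and $c_p=43\sqrt p$.

**Theorem 2.** *Let $\mu_0=\delta_y\times K$ with $y\in S$. For $n\ge0$ and $f\in\mathcal B_b(S^{n+1})$ with $\|f\|\le1$,*
$$\Big\|\frac1N\sum_{i=1}^Nf(\mathcal U_n^i)-\mathbb E_\pi^L\big(f(Y_n,\dots,Y_0)\mid Y_n=y\big)\Big\|_p\le c_p\,\frac{d(n)}{\sqrt N},$$
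*where $d(n)\le g^n\sqrt{n+1}$. Under (M) one can take $d(n)=O(\sqrt n)$, uniformly in $y\in S_0$.*

*Under (M) there is also a constant $a$, depending only on $(g,m,l)$, such that for $n\ge0$, $f\in\mathcal B_b(S)$ with $\|f\|\le1$, and $\mu_0=\mu\times K$ with $\mu\in\mathcal P(S_0)$,*
$$\Big\|\frac1N\sum_{i=1}^Nf(U_{m+n+1}^i)-\pi(f)\Big\|_p\le c_p\,\frac a{\sqrt N}+l\,\beta(L^n).$$

These statements give Theorems 1 and 2 of [4], with time lag $m+1$ and $b_L=l$. Theorem 3 below treats functions of pairs and gives explicit constants, as does [4, Theorem 4].

### 1.2 Notes and contents

The established proof of such estimates is that of Del Moral and Miclo [9]; see also [3, Chapter 7]. It splits the error into the differences
$$\phi^{n-k}(\mu_k^N)-\phi^{n-k}\big(\phi(\mu_{k-1}^N)\big).$$
Each term compares two nonlinear trajectories issued from random measures. One factors $\phi^{n-k}$ into a reweighting and a Markov kernel, bounds the resulting quotient through the contraction coefficient of that kernel, and applies a conditional moment inequality to each generation. Summation gives $d(n)=O(n)$.

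The better order $\sqrt n$ is known, and is obtained by adding a second order analysis of the terms [8, 6]. The same decomposition underlies the recent articles [5, 6], which treat noncompact models outside the scope of this one.

Our argument has no such decomposition and no perturbation estimate for $\phi^n$, of first or second order. Its test functions are deterministic, and the normalization is dealt with once, at the final time. A single inequality, Proposition 1, gives both the time-uniform bound and the order $\sqrt n$.

Several ingredients are borrowed.

- Time reversal and its use with (M) are the ideas of [4]. Lemmas 1 and 2 recast them for measures on $S$, which avoids the conditional computations on pairs.
- The unnormalized martingale is classical [9, 3], and the linear growth of the relative variance of $Z_n$ is proved in [2].
- Splitting a normalized estimator into a weighted term and a remainder is standard in importance sampling; see [1].
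- Restarting on a time window goes back at least to Del Moral and Guionnet [7], where it gives a rate slower than $N^{-1/2}$.

The work closest in spirit is that of Rousset [12]. In continuous time, he reaches the uniform rate $N^{-1/2}$ from the linear semigroup, using a quadratic remainder to improve a weaker rate repeatedly. Journel and Rousset [10] point out that the extra terms in this linear approach are delicate to control uniformly in time, and they simplify it by returning to the nonlinear semigroup. What we add is the normalization by $\|Z_n\|_{2p}$, together with the removal of the weight in one step on a window of length of order $\sqrt N$. We know of no earlier use of this combination.

Section 2 identifies the limiting path measures. Section 3 proves the particle inequality. Section 4 brings in condition (M) and proves the theorems.

## 2 Feynman–Kac models

For $f\in\mathcal B_b(E^{n+1})$ and $0\le k\le n$, set
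$$Q_{k,n}f(x_0,\dots,x_k)=\int Q(x_k,\mathrm dx_{k+1})\cdots Q(x_{n-1},\mathrm dx_n)\,f(x_0,\dots,x_n),$$
so that $Q_{n,n}f=f$. If $f$ depends only on $x_n$, this equals $Q^{n-k}f(x_k)$. The Feynman–Kac path measures issued from $\mu_0$ are
$$\gamma_n(f)=\mu_0(Q_{0,n}f),\qquad \eta_n(f)=\gamma_n(f)/\gamma_n(1).$$
The last marginal of $\eta_n$ is $\phi^n(\mu_0)$.

We also use the kernel $T(u,\mathrm dv)=K(u,\mathrm dv)G(u,v)$ on $S$. For $f\in\mathcal B_b(E)$, induction gives
$$Q^{n+1}f(u,v)=G(u,v)\,T^n\bar f(v),\qquad\text{where }\ \bar f(v)=\int K(v,\mathrm dw)f(v,w). \tag{3}$$

**Lemma 1.** *Let $B_n(y,\cdot)$ be the law under $\eta_n$ of the $n+1$ first coordinates, when $\mu_0=\delta_y\times K$. It is a version of the law of $(Y_n,\dots,Y_0)$ given $Y_n=y$. Moreover,*
$$(h\pi)L^n=(T^nh)\,\pi\qquad\text{for all }h\in\mathcal B_b(S). \tag{4}$$

*Proof.* Applying (2) $n$ times, from left to right, gives
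$$\pi(\mathrm dy_0)\,T(y_0,\mathrm dy_1)\cdots T(y_{n-1},\mathrm dy_n)=\pi(\mathrm dy_n)\,L(y_n,\mathrm dy_{n-1})\cdots L(y_1,\mathrm dy_0).$$
The right side is the law of $(Y_n,\dots,Y_0)$. The left side is $\int\pi(\mathrm dy)\,T^n1(y)\,B_n(y,\cdot)$, and $B_n(y,\cdot)$ is a law of paths starting at $y$. This proves the first claim. To get (4), multiply both sides by $h(y_n)$ and take the marginal in $y_0$. $\square$

## 3 Interacting processes

This section uses neither $\pi$ nor $L$, and only two properties of the algorithm. Let $\mathcal F_k$ be generated by the ancestral lines up to time $k$, with $\mathcal F_{-1}$ trivial. The first property is that the $\zeta_k^i$, $i\le N$, are independent given $\mathcal F_{k-1}$. The second is that, given $\mathcal F_k$, the expected number of children of particle $j$ is
$$\varepsilon G(\xi_k^j)+\sum_{i=1}^N\big(1-\varepsilon G(\xi_k^i)\big)\frac{G(\xi_k^j)}{N\mu_k^N(G)}=\frac{G(\xi_k^j)}{\mu_k^N(G)}. \tag{5}$$

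We allow the independent initial particles to have different laws, and write $\mu_0$ for the average of these laws. In particular, the initial configuration may be deterministic.

For $f\in\mathcal B_b(E^{n+1})$, put
$$\sigma_n(f)^2=\sum_{k=0}^n\left(\frac{\|Q_{k,n}f\|}{\inf Q^{n-k}1}\right)^2,\qquad \delta=\sqrt{8p/N}.$$

**Proposition 1.** *For all $n\ge0$ and $f\in\mathcal B_b(E^{n+1})$,*
$$\|\eta_n^N(f)\|_p\le2|\eta_n(f)|+2\delta\,\sigma_n(f)+4\delta^2\,\|f\|\,\sigma_n(1)^2. \tag{6}$$

*Proof.* Define
$$Z_k=\prod_{j<k}\mu_j^N(G),\qquad M_k(f)=Z_k\,\eta_k^N(Q_{k,n}f),\qquad M_{-1}(f)=\gamma_n(f).$$
By (5) and the mutation rule, for $1\le k\le n$,
$$\mathbb E\big(\eta_k^N(Q_{k,n}f)\mid\mathcal F_{k-1}\big)=\eta_{k-1}^N(Q_{k-1,n}f)\big/\mu_{k-1}^N(G).$$
Since $Z_k$ is $\mathcal F_{k-1}$-measurable and $\mathbb E M_0(f)=\gamma_n(f)$, the sequence $M_k(f)$ is a martingale. Its $k$-th increment is the sum over $i$ of
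$$D_{k,i}=\frac{Z_k}N\Big(Q_{k,n}f(\zeta_k^i)-\mathbb E\big(Q_{k,n}f(\zeta_k^i)\mid\mathcal F_{k-1}\big)\Big).$$
By conditional independence, the $D_{k,i}$ are martingale differences when the particles are revealed one at a time.

The martingale property for $f=1$ gives
$$Z_k\inf Q^{n-k}1\le M_k(1)=\mathbb E(Z_n\mid\mathcal F_k).$$
Jensen's inequality therefore yields
$$\|D_{k,i}\|_{2p}\le\frac2N\,\frac{\|Q_{k,n}f\|}{\inf Q^{n-k}1}\,\|Z_n\|_{2p}.$$
Put $W=Z_n/\|Z_n\|_{2p}$ and $c=\mathbb EW=\gamma_n(1)/\|Z_n\|_{2p}\le1$. Applying (1) and dividing by $\|Z_n\|_{2p}$, we obtain
$$\|W\eta_n^N(f)-c\,\eta_n(f)\|_{2p}\le\delta\,\sigma_n(f). \tag{7}$$

For $f=1$ this reads $\|W-c\|_{2p}\le\delta\sigma_n(1)$. As $\|W\|_{2p}=1$, the triangle inequality gives $1-c\le\delta\sigma_n(1)$, and hence
$$\|1-W\|_{2p}\le2\delta\,\sigma_n(1). \tag{8}$$
Finally, $1\le1+W^2=2W+(1-W)^2$. Multiplying by $|\eta_n^N(f)|$, which is at most $\|f\|$, we get
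$$\|\eta_n^N(f)\|_p\le2\|W\eta_n^N(f)\|_{2p}+\|f\|\,\|1-W\|_{2p}^2.$$
Now (7) and (8) give (6). $\square$

## 4 Asymptotic analysis

It remains to bound the three deterministic terms in (6). Section 4.1 derives the necessary estimates from (M) and proves Theorem 1. Section 4.2 proves Theorem 2.

### 4.1 Stability properties

Assume (M). Integrating it shows that, for every finite positive measure $\alpha$ and every $\alpha'\in\mathcal P(S)$,
$$\alpha L^m\le l\,\alpha(S)\,\alpha'L^m. \tag{9}$$
In particular $\beta(L^m)\le1-1/l$. Since $\beta(L^n)$ is submultiplicative and nonincreasing,
$$\sum_{n\ge0}\beta(L^n)\le ml,\qquad \beta(L^t)\le\frac{ml}{t+1}. \tag{10}$$

Fix a law $\nu\in\mathcal P(S)$ and a constant $\kappa$ such that $\nu L^m=w\pi$ with $\rho(w)\le\kappa$. By (4), the choice $\nu=\pi$, $w=T^m1$, $\kappa=g^m$ is always available. In [4, (23)] the invariant law of $L$ is assumed to have a density with ratio at most $k_\pi$. Choosing this law for $\nu$ gives $\kappa=k_\pi$.

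**Lemma 2.** *Under (M), for $n\ge0$ and $h\in\mathcal B_b(S)$ with $\|h\|\le1$, we have $\pi$-almost everywhere*
$$\big|T^{m+n}(h-\pi(h))\big|\le\frac l2\,\beta(L^n)\,T^{m+n}1,\qquad \frac wl\le T^{m+n}1\le l\,w. \tag{11}$$

*Proof.* The measure $\lambda=(h-\pi(h))\pi$ has mass zero. By Cauchy–Schwarz, $\|\lambda\|_{\rm tv}=\frac12\pi(|h-\pi(h)|)\le\frac12$. So $(\lambda L^n)^\pm$ have mass at most $\beta(L^n)/2$, and (9) gives
$$\pm\lambda L^{m+n}\le(\lambda L^n)^\pm L^m\le\frac l2\,\beta(L^n)\,\pi L^{m+n}.$$
It also gives $l^{-1}\nu L^m\le\pi L^{m+n}\le l\,\nu L^m$. By (4), taking densities with respect to $\pi$ yields (11). $\square$

**Remark 1 (the set $S_0$).** We need a set $S_0$ on which (11) holds for all $n$, and such that $K(u,S_0)=1$ for $u\in S_0$.

The pointwise reading of (4) and (M) is that, for all states,
$$L^m(u,\mathrm dv)=q_v(u)\,\pi(\mathrm dv),\qquad T^m(v,\mathrm du)=q_v(u)\,\pi(\mathrm du),\qquad\rho(q_v)\le l,$$
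with $w(v)=\nu(q_v)$. This holds on a countable space when $\pi>0$. It also holds when $\pi,K,L$ have positive densities, $G$ is their usual quotient, and the $m$-step density satisfies (M) everywhere. In this situation $T^{m+n}h(v)=(h\pi)L^n(q_v)$ for every $v$. The proof of Lemma 2 then applies at each $v$, with $\alpha(q_v)\le l\,\alpha(S)\,\alpha'(q_v)$ in place of (9). Thus $S_0=S$.

In general, fix $h$ and let $A_0$ be the null set on which (11) fails for some $n$. Put $A_{j+1}=A_j\cup\{u:K(u,A_j)>0\}$. Identity (2) implies $\pi K\ll\pi$, so all these sets are null, and $S_0=S\setminus\bigcup_jA_j$ has the required properties.

If $\mathcal S$ is countably generated, include in $A_0$ the exceptional sets of all $h=1_B-1_{B^c}$, with $B$ in a countable generating algebra. These functions determine the total variation of any finite signed measure, so the resulting $S_0$ serves for every $h$.

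Neither the flow nor the particles can leave $S_0^2$. Whenever they start there, we restrict $K$ and $G$ to $S_0$ and take suprema and infima over this set.

*Proof of Theorem 1.* By (2), $(\pi\times K)(Qf)=\pi(\bar f)=(\pi\times K)(f)$. This gives the fixed point property, without using (M).

Let $\|f\|\le1$ and $f^\circ=f-(\pi\times K)(f)$. By (3) and (11) with $h=\bar f$, we have on $S_0^2$
$$|Q^{m+n+1}f^\circ|\le\frac l2\,\beta(L^n)\,Q^{m+n+1}1,\qquad \rho(Q^{m+n+1}1)\le r:=g\,l^2\kappa. \tag{12}$$
Integrate the first inequality against $\mu$ and divide by $\mu(Q^{m+n+1}1)$. The total variation bound follows by the triangle inequality. $\square$

The intermediate assertions of [4, Theorem 3] follow as well, reading densities pointwise as is done there. Since $\phi^k(\mu)$ is a mixture of the laws $\phi^k(\delta_x)$, the diameter of the range of $\phi^k$ is the contraction coefficient of the kernel $x\mapsto\phi^k(\delta_x)$. Next, let $\theta(u,\cdot)$ be the density of $L^{m+n}(u,\cdot)$ with respect to $\pi L^{m+n}$. Then (3) and (4) give $\phi^{m+n+1}(\delta_{(u',v)})=(\theta(\cdot,v)\pi)\times K$. The integral $\int\pi(\mathrm du)|\theta(u,v)-1|$ appearing in that theorem is thus twice the distance from this law to $\pi\times K$. Its supremum over $v$ lies between the diameter and $\frac l2\beta(L^n)$.

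### 4.2 The convergence theorem

**Theorem 3.** *(i) For every $\mu_0\in\mathcal P(E)$, $n\ge0$ and $f\in\mathcal B_b(E^{n+1})$ with $\|f\|\le1$,*
$$\|\eta_n^N(f)-\eta_n(f)\|_p\le c_p\,\frac{d(n)}{\sqrt N},\qquad d(n)^2=\sum_{j=0}^ng^{2j}.$$
*If (M) holds and $\mu_0\in\mathcal P(S_0^2)$, one can also take*
$$d(n)^2=(m+1)g^{2m}+(n-m)_+\,(g\,l^2\kappa)^2.$$

*(ii) Assume (M). For $n\ge0$, $f\in\mathcal B_b(E)$ with $\|f\|\le1$, and any law of $\xi_0$ on $(S_0^2)^N$,*
$$\|\mu_{m+n+1}^N(f)-(\pi\times K)(f)\|_p\le c_p\,\frac a{\sqrt N}+l\,\beta(L^n),$$
*where*
$$a^2=(m+1)g^{2m}+m\,(g\,l^3\kappa)^2.$$

*Proof.* (i) We have $\sigma_n(1)^2=\sum_{j\le n}\rho(Q^j1)^2$ and $\rho(Q^j1)\le g^j$. Under (M), (12) bounds the ratios with $j>m$ by $r$. Hence $\sigma_n(1)\le d(n)$ in both cases.

The function $f-\eta_n(f)$ has norm at most $2$, so $\sigma_n(f-\eta_n(f))\le2\sigma_n(1)$. Applied to this function, (6) bounds the error by $4x+8x^2$, where $x=\delta d(n)$. This is at most $8x$ when $x\le1/2$. When $x>1/2$, the trivial bound $2$ is at most $8x$. Finally, $8\delta\le c_p/\sqrt N$.

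(ii) Regard $f^\circ=f-(\pi\times K)(f)$ as a function of the last state of a path, and note that $a^2=(m+1)g^{2m}+ml^2r^2$.

For every $j$ we have $|Q^jf^\circ|\le2Q^j1$. For $j=m+i+1$, multiplying this by the first inequality in (12) gives $|Q^jf^\circ|^2\le l\beta(L^i)(Q^j1)^2$. Thus, by (10) and (12), for every $t\ge0$,
$$\sigma_{m+t+1}(f^\circ)^2\le4(m+1)g^{2m}+ml^2r^2\le4a^2,$$
$$\sigma_{m+t+1}(1)^2\le(m+1)g^{2m}+(t+1)r^2\le a^2+tr^2.$$

Let $0\le t\le n$. Condition on $\xi_{n-t}$, and apply (6) to the remaining $m+t+1$ steps, started from this configuration. Theorem 1 bounds the first term of (6) by $l\beta(L^t)$, whatever the configuration. Integrating the conditional $p$-th moment, we get
$$\|\mu_{m+n+1}^N(f^\circ)\|_p\le l\,\beta(L^t)+4\delta a+8\delta^2(a^2+tr^2). \tag{13}$$

Put $x=\delta a$ and choose
$$t=\min\big(n,\lfloor a/(\delta r^2)\rfloor\big).$$
Then $\delta^2tr^2\le x$. Either $t=n$, or (10) gives
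$$l\,\beta(L^t)\le\frac{ml^2}{t+1}\le\frac{\delta\,ml^2r^2}a\le x.$$
In both cases the right side of (13) is at most $l\beta(L^n)+13x+8x^2$. This is at most $l\beta(L^n)+15x$ when $x\le1/4$. When $x>1/4$, the trivial bound $2$ is at most $15x$. Since $15\delta\le c_p/\sqrt N$, the proof is complete. $\square$

*Proof of Theorem 2.* Take $\kappa=g^m$ and apply Theorem 3 to functions of the first coordinates. Lemma 1 identifies the limit in (i), and the first marginal of $\pi\times K$ is $\pi$. $\square$

For comparison, [4, Theorem 4] has $2l$ in place of our coefficient $l$ of $\beta(L^n)$. Its bounds for $a$ and $d(n)$ are
$$(m+1)g^{2m}+2m\,(g\,l^3k_\pi)^2\qquad\text{and}\qquad(m+1)g^{2m}+2(n-m)_+(g\,l^3k_\pi)^2.$$
With $\kappa=k_\pi$, these dominate our $a^2$ and $d(n)^2$, and hence our $a$ and $d(n)$, which are at least $1$. The choice $\kappa=g^m$ shows that no separate assumption on the invariant law of $L$ is needed.
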